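# Federated Learning with Larger Unlabeled Clients: How Far Can Personalization Extrapolate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetworks such as FLowDUP map a client's unlabeled data to a personalized model. They are trained on small labeled samples and deployed on larger unlabeled ones, yet FLowDUP's generalization bound assumes a single sample size. We determine how far such a guarantee can be extended. Suppose that $n_L$ labeled clients hold $m$ samples each, and that clients differ only in the frequencies of $K$ known types, as under label shift with known class-conditional distributions. Put $t=\min\{m,\log n_L\}$. For fixed accuracy, large enough $t$ and $4\le K\le m^2/t$, the largest deployment size at which personalization can always be learned and certified is

$$M=m+\Theta\Big(m\sqrt{t/K}+mt/K\Big).$$

Below this size we prove a PAC-Bayesian bound for a corrected training loss. Above it, every learner can be held near chance, even with unlimited unlabeled clients, although one of two known hypernetworks is almost perfect. For $\beta$-Hölder densities in $d$ dimensions that are bounded away from zero, with $\beta\ne d/2$ and unlimited labeled clients, the limit is $\Theta(m^{\min\{2,\,1+2\beta/d\}})$.

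## 1 Introduction

In a federation, labels are usually scarcer than inputs. Zakerinia, Scott and Lampert (2025) respond with FLowDUP, a hypernetwork that averages features of a client's inputs and outputs a low-dimensional personalized model. Their transductive PAC-Bayesian bound controls the risk of all clients through the training loss of the labeled ones.

That bound gives every client the same number of samples. The method does not: it generates models from half a batch during training, and from the client's whole dataset afterwards. In their CIFAR-10 setup these sizes are 25 and 100. Clients that need no annotations may also hold far more data than any labeled client. For which deployment sizes can small labeled samples still tell us which hypernetwork is good?

**We answer this question up to constant factors, for arbitrary hypernetworks, in two models of heterogeneity.** No assumption relates a hypernetwork's behavior at different sample sizes. For $K$ known types and the parameter range in the abstract, our contributions are:

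- We construct a corrected loss, computable from $m$ labeled samples, that certifies deployment on order $m\sqrt{t/K}+mt/K$ additional inputs.
- We prove that no method can go more than a constant factor further. The examples need only mean pooling and one personalized parameter.
- We deduce that, with unlimited labeled clients, batches of size $B$ support deployment size $\Theta(B+B^2/K)$.

We also treat Hölder densities bounded away from zero. With unlimited labeled clients, quadratic extrapolation is possible above smoothness $d/2$ and impossible below it.

## 2 Background

**Notation.** There are $n$ clients with distributions $D_1,\dots,D_n$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A uniformly random set $\mathcal I_L$ of $n_L$ clients is labeled, and each of these holds a set $S_i$ of $m$ independent samples. A hypernetwork $A$ maps $M$ inputs to a possibly random model. For a loss $\ell$ with values in $[0,1]$, its deployment risk is

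$$\mathcal R_M(A)=\frac1n\sum_{i=1}^n\ \mathbb E_{X\sim D_{i|\mathcal X}^M}\ \mathbb E_{(x,y)\sim D_i}\ \ell\big(y,A(X)(x)\big).$$

This averages over the $M$ inputs, whereas Zakerinia et al. condition on them. Risks of a distribution $\rho$ over hypernetworks are defined by averaging. Logarithms are natural, and throughout

$$t=\min\{m,\log n_L\},\qquad \Delta=m\sqrt{t/K}+mt/K.$$

**Heterogeneity.** A *$K$-type family* is given by a known partition of $\mathcal Z$ into $K$ cells and a known distribution $Q_c$ on each cell. Its members are the mixtures $\sum_c p_cQ_c$. Two examples are all distributions on $K$ points, and label shift with $K$ known class-conditional distributions.

The *Hölder family* $\mathcal H_{\beta,d}$ consists of the distributions on $[0,1]^d\times\{0,1\}$ whose density relative to the uniform distribution is $1+f$, with $\|f(\cdot,y)\|_{C^\beta}\le1/2$ for both $y$. In particular, $|f|\le1/2$.

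## 3 Personalization beyond the training size

### 3.1 Training objective

The deployment loss is a bounded function of $N=M+1$ samples. We replace it by a function of $m$ samples with nearly the same mean.

**Definition 3.1.** A family *extrapolates from $m$ to $N$ with bias $\varepsilon$ and range $\Gamma$* if, for every measurable $\varphi:\mathcal Z^N\to[0,1]$, there is $g:\mathcal Z^m\to[-\Gamma,\Gamma]$ such that every member $D$ satisfies

$$|\mathbb E_{D^m}g-\mathbb E_{D^N}\varphi|\le\varepsilon.$$

In our constructions $g$ depends linearly on $\varphi$. Writing $g_A$ for the replacement of the loss of $A$, the *corrected training risk* is

$$\widehat{\mathcal R}_M(A)=\frac1{n_L}\sum_{i\in\mathcal I_L}g_A(S_i).$$

### 3.2 Computing the correction

For $K$ types, a client keeps some of its samples and fills them up to size $N$ with synthetic ones. It evaluates the ordinary loss at several proportions of synthetic data and combines the results with signed weights. The synthetic types come from resampling when $t\lesssim K$, and from a Pólya urn when $t\gtrsim K$. The weights cancel bias and increase variance, which averaging over clients then reduces. Appendix A gives the weights.

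### 3.3 Hidden bits

Our obstructions have a common form. Let $\mu_0,\mu_1$ be two distributions over input distributions, and let $P_\sigma^m$ be the law of $m$ inputs from a client drawn from $\mu_\sigma$. For $b\in\{0,1\}$, define a population $\tau_b$ as follows. A client draws a fair bit $\sigma$, draws its input distribution from $\mu_\sigma$, and labels every input $\sigma\oplus b$. If $M$ inputs reveal $\sigma$, each population admits an accurate hypernetwork. If $m$ inputs hide $\sigma$, training cannot tell which hypernetwork that is.

Without a restriction on heterogeneity, one extra input can make this difference. Following Shamir (1979), take a prime $q\ge(m+1)^2/\varepsilon$. Let the inputs be uniform on the graph of a polynomial $\sigma x^m+\cdots$ over $\mathbb F_q$ whose other coefficients are uniformly random. Then $P_0^m=P_1^m$, while $m+1$ inputs determine $\sigma$ with probability at least $1-\varepsilon$.

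## 4 Theory

Fix an accuracy $\varepsilon\in(0,1/2)$. The positive constants $c,C,t_0$ in the first two theorems depend only on $\varepsilon$. All proofs are in the appendices.

**Theorem 4.1 (generalization bound).** *Let the clients belong to a $K$-type family, with $t\ge t_0$ and $2\le K\le m^2/t$. If $M\le m+c\Delta$, there is a corrected training risk with the following property. For every fixed prior $\pi$ over hypernetworks and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\rho$ satisfy*

$$\big|\mathcal R_M(\rho)-\widehat{\mathcal R}_M(\rho)\big|\le\varepsilon+2\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log(2/\delta)}{n_L^{1-\varepsilon}}}.$$

In the lower bounds, clients are drawn independently from a population and the loss is the zero-one loss. The *training information* consists of the labeled datasets and the exact input distributions of any number of unlabeled clients.

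**Theorem 4.2 (matching lower bound).** *Let $t\ge t_0$, $4\le K\le m^2/t$ and $M\ge m+C\Delta$. There are populations $\tau_0,\tau_1$ on a set $\mathcal Z$ of at most $K$ points, and mean-pooling hypernetworks $A_0,A_1$ with one output parameter, such that:*

1. *Under $\tau_b$, the expected risk of $A_b$ is at most $\varepsilon$, and that of $A_{1-b}$ is at least $1-\varepsilon$.*
2. *The laws of the training information under $\tau_0$ and $\tau_1$ are within total variation distance $\varepsilon$. They are equal if $\log n_L\ge m$.*
3. *Every learner has expected risk at least $(1-\varepsilon)/2$ on an unlabeled client, under one of the two populations.*

For smooth densities the limit has two regimes. Here $c$ and $C$ also depend on $\beta$ and $d$.

**Theorem 4.3 (smooth heterogeneity).** *Let $\beta>0$, $\beta\ne d/2$ and $\gamma=\min\{2,1+2\beta/d\}$.*

1. *If $1\le M\le cm^\gamma$, the conclusion of Theorem 4.1 holds for $\mathcal H_{\beta,d}$ with $n_L^{1-\varepsilon}$ replaced by $n_L/\Gamma^2$. Here $\Gamma$ is finite and depends only on $m,\beta,d,\varepsilon$.*
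2. *If $M\ge Cm^\gamma$, there are two populations in $\mathcal H_{\beta,d}$ whose training information has the same law for every $n_L$. Each admits a hypernetwork of expected risk at most $3/8+\varepsilon$. Under one of them, any given learner has expected risk at least $1/2$ on an unlabeled client.*

**Discussion.** Within their common range, Theorems 4.1 and 4.2 give three regimes.

| Number of labeled clients | Largest supported surplus $M-m$ |
|---|---|
| $\log n_L\le\min\{K,m\}$ | $\Theta\big(m\sqrt{\log n_L/K}\big)$ |
| $K\le\log n_L\le m$ | $\Theta(m\log n_L/K)$ |
| $K\le m\le\log n_L$ | $\Theta(m^2/K)$ |

Doubling the sample size therefore takes $e^{\Theta(K)}$ labeled clients, when $K$ is large and small relative to $m$. In the last regime, further labeled clients change only the constant.

The lower bound involves just two hypernetworks, so the complexity term can be as small as $\log2$. Reducing the subspace dimension or regularizing on unlabeled clients cannot remove the obstruction. It also differs from the limitation noted by Zakerinia et al., in which input distributions do not determine good models: within each of our populations they do. Declaring each point of $\mathcal Z$ a class of its own turns the examples into label shift problems.

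The results also identify the necessary batch size. Take $m=B$ large, $\log n_L\ge B$ and $K\ge4$. A corrected batch objective exists for $M\le c'(B+B^2/K)$. For $M\ge C'(B+B^2/K)$, a labeled batch has the same law under $\tau_0$ and $\tau_1$. FLowDUP's expected objective is then the same function of its parameters in two populations that require opposite predictions. For $K>B$, these claims follow by using only $B$ types in the lower bound and the ordinary loss in the upper bound.

## 5 Related work

**Personalization and size transfer.** Zakerinia et al. (2025) prove their bound for equal sample sizes. Work on set networks controls changes of size through continuity of the network (Levin et al., 2025; Levin and Chandrasekaran, 2026), or studies pooled summaries for parameter inference (Wehenkel et al., 2026; arXiv:2612.21119). We restrict only the clients' distributions.

**Theory.** The closest results correspond to two edges of our formula. Axelrod et al. (2020) show that $m$ samples on $K$ points can be amplified to $m+\Theta(m/\sqrt K)$ samples, and no further; see also Axelrod et al. (2024). This matches the case of constant $t$. Signed weights and many clients allow us to pass their barrier.

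For $K=2$, Tian et al. (2017) and Vinayak et al. (2019) estimate a population of coin biases. They obtain Wasserstein rates $1/m$ and $1/\sqrt{m\log n_L}$ in the respective regimes, which correspond to $M\asymp mt$. Logarithmic extrapolation is also known for unseen species (Orlitsky et al., 2016). We are not aware of an earlier tight result in $m$, $K$ and $n_L$ jointly for arbitrary bounded statistics, or of the transition in Theorem 4.3.

Several ingredients are borrowed. Lemma A.2 combines the resampling of Axelrod et al. with simulation-extrapolation (Cook and Stefanski, 1994). The trace in Lemma A.3 is inspired by optimal quantum cloning (Werner, 1998), and a quadratic limit also occurs in quantum replication (Chiribella et al., 2013). Lemma A.4 approximates amplitudes and then squares them, as in Beals et al. (2001). The lower bounds combine moment matching with secret sharing from random codes (Chen et al., 2007). Bogdanov et al. (2016) connect such schemes to polynomial approximation.

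## 6 Conclusion

Small labeled samples can certify personalization on larger unlabeled ones. We determined the extent of this effect for $K$ known types and for Hölder densities bounded away from zero.

The results are worst-case statements at fixed accuracy, and the constants are not optimized. For $K>m^2/t$, using only $\lfloor m^2/t\rfloor$ types in Theorem 4.2 limits the surplus to $O(t)$, but we do not determine its exact order there. For Hölder families, we leave open the dependence on $n_L$ and the case $\beta=d/2$.

## A Extrapolation and generalization

### A.1 A general bound

**Lemma A.1.** *Suppose the clients' family extrapolates from $m$ to $M+1$ with bias $\varepsilon$ and range $\Gamma$. For a fixed prior $\pi$, with probability at least $1-\delta$, all $\rho$ satisfy*

$$|\mathcal R_M(\rho)-\widehat{\mathcal R}_M(\rho)|\le\varepsilon+2\Gamma\sqrt{\big(\mathrm{KL}(\rho\|\pi)+\log(2/\delta)\big)/n_L}.$$

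*Proof.* Fix $A$. The mean $\bar g=\mathbb E\widehat{\mathcal R}_M(A)$ is within $\varepsilon$ of $\mathcal R_M(A)$. Put $Y_A=\widehat{\mathcal R}_M(A)-\bar g$ and $e_i=\mathbb E\exp(\theta(g_A(S_i)-\bar g)/n_L)$, where $S_i\sim D_i^m$. Maclaurin's inequality and Hoeffding's lemma give

$$\mathbb Ee^{\theta Y_A}=\mathbb E\prod_{i\in\mathcal I_L}e_i\le\Big(\frac1n\sum_ie_i\Big)^{n_L}\le e^{\theta^2\Gamma^2/(2n_L)}.$$

Averaging over $\theta\sim\mathcal N(0,n_L/(2\Gamma^2))$ yields $\mathbb E\exp(n_LY_A^2/(4\Gamma^2))\le\sqrt2$. Now average over $\pi$, and apply Markov's inequality and the change of measure inequality. With probability at least $1-\delta$, all $\rho$ satisfy

$$\frac{n_L}{4\Gamma^2}\,\mathbb E_{A\sim\rho}Y_A^2\le\mathrm{KL}(\rho\|\pi)+\log(2/\delta).$$

Jensen's inequality finishes the proof. ∎

For a $K$-type family, we may average $\varphi$ over the $Q_c$ given the types, and then over permutations. It thus suffices to treat symmetric $\varphi:[K]^N\to[0,1]$ under an unknown probability vector $p$. We may also add unused types. The case $N\le m$ is trivial, so the next two proofs assume $N>m$.

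### A.2 Extrapolation by resampling

**Lemma A.2.** *There is an absolute $c_1\in(0,1)$ with the following property. Let $T$ be an integer with $1\le T\le K$ and $KT\le c_1m^2$. Then $K$-type families extrapolate to every $N\le m+c_1m\sqrt{T/K}$ with bias $2e^{-T}$ and range $8^T$.*

*Proof.* Call the first $m_0=\lceil m/2\rceil$ samples the pilot, and let $\hat p$ be their empirical distribution. Put $N'=N-m_0$, so that $m/2\le N'\le4m_0$. Define the polynomial

$$G(w)=\mathbb E_{\rm pilot}\sum_{x\in[K]^{N'}}\varphi(\text{pilot},x)\prod_{j=1}^{N'}\big(p+w(\hat p-p)\big)_{x_j}.$$

Our target is $G(0)$.

*Step 1: growth in the complex plane.* We claim that, for an absolute $C_1$,

$$|G(w)|\le\exp(C_1K|w|^2)\qquad\text{for }|w|\le1/64.\tag{1}$$

Ignore types with $p_c=0$. Write $\lambda_c=m_0p_c$ and $X_c=m_0(\hat p_c-p_c)$. Every complex $z$ satisfies $|1+z|\le1+\operatorname{Re}z+\min\{|z|^2/2,2|z|\}$. Since $\sum_cX_c=0$, this gives

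$$|G(w)|\le\mathbb E\|p+w(\hat p-p)\|_1^{N'}\le\mathbb Ee^{\sum_cH_c},\qquad H_c=\min\Big\{\frac{2|w|^2X_c^2}{\lambda_c},\,8|w||X_c|\Big\}.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative functions of distinct counts that are all nondecreasing or all nonincreasing, the expected product is at most the product of expectations. Split $H_c$ into its two monotone parts according to the sign of $X_c$. Cauchy–Schwarz and negative association then give

$$\mathbb Ee^{\sum_cH_c}\le\prod_c\mathbb Ee^{2H_c}\le\prod_c\Big(1+4|w|^2\,\mathbb E\big[X_c^2e^{2H_c}/\lambda_c\big]\Big).$$

It remains to bound the last expectation by a constant.

- If $\lambda_c\ge1$, put $Y=\min\{X_c^2/\lambda_c,|X_c|\}$. Bernstein's inequality gives $\Pr(Y\ge y)\le2e^{-y/3}$. Also $2H_c\le Y/4$ and $X_c^2/\lambda_c\le Y+Y^2$.
- If $\lambda_c<1$, use $2H_c\le|X_c|$. The count equals $j$ with probability at most $\lambda_c^j/j!$, so $\mathbb E[X_c^2e^{|X_c|}]=O(\lambda_c)$.

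This proves (1).

*Step 2: extrapolation to zero.* Put $a=a_0\sqrt{T/K}$, where the absolute constant $a_0$ satisfies $64a_0\le1/64$ and $C_1(64a_0)^2\le1/4$. Take nodes and Lagrange weights

$$w_l=a(1+l/T),\qquad \gamma_l=\prod_{\substack{0\le i\le T\\ i\ne l}}\frac{T+i}{i-l}\qquad(0\le l\le T).$$

They recover the value at zero of every polynomial of degree at most $T$. Moreover $|\gamma_l|\le\binom{2T}T\binom Tl$, so $\sum_l|\gamma_l|\le8^T$.

By (1) and Cauchy's estimate on $|w|=64a$, the degree-$T$ Taylor polynomial of $G$ has error at most $e^{T/4}32^{-T}$ on $[0,2a]$. Therefore

$$\Big|\sum_l\gamma_lG(w_l)-G(0)\Big|\le(e^{1/4}/4)^T\le e^{-T}.$$

*Step 3: simulation.* For $w\in[a,2a]$, draw $J\sim\mathrm{Bin}(N',w)$. Then $G(w)$ is the mean of $\varphi$ on the pilot, $J$ draws from $\hat p$, and $N'-J$ fresh samples. The client has enough fresh samples if $J\ge N-m$. Return zero otherwise, and average over the simulation to obtain $g_w\in[0,1]$.

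For small enough $c_1$, we have $N-m\le am/4$ and $am\ge50T$. Since $\mathbb EJ\ge am/2$, Chernoff's bound gives

$$|\mathbb Eg_w-G(w)|\le e^{-am/16}\le8^{-T}e^{-T}.$$

Take $g=\sum_l\gamma_lg_{w_l}$. ∎

### A.3 Extrapolation by an urn

**Lemma A.3.** *For each $\varepsilon\in(0,1/2)$ there is $C_2$ with the following property. Let $K\ge2$ and let $T$ be an integer with $C_2K\le T\le m/4$. Then $K$-type families extrapolate to every $N\le mT/(16C_2^2K)$ with bias $\varepsilon$ and range $e^{3T}$.*

*Proof.* We express $\mathbb E\varphi$ as the constant term of a polynomial whose values near $1$ can be estimated from few samples.

*Step 1: a trace.* Let $\psi=(\sqrt{p_c})_c$ and $B_y=yI+(1-y)\psi\psi^\top$. Let $\Phi$ be multiplication by $\varphi$ on the symmetric tensors in $(\mathbb R^K)^{\otimes N}$, so $0\preceq\Phi\preceq I$. Taking the trace on this space, put

$$U(y)=\operatorname{tr}(\Phi B_y^{\otimes N}).$$

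The symmetric tensors with exactly $j$ factors in $\psi^\perp$ form a subspace of dimension $\binom{j+K-2}j$. These subspaces are orthogonal, and $B_y^{\otimes N}$ acts on the $j$-th as $y^j$. Hence

$$U(y)=\sum_{j=0}^Na_jy^j,\qquad a_0=\mathbb E\varphi,\qquad0\le a_j\le\prod_{i=1}^{K-2}(1+j/i).\tag{2}$$

We now compute the trace in a second basis. Identify symmetric tensors with homogeneous polynomials in $\xi_1,\dots,\xi_K$. The monomials $\xi^h$ are indexed by histograms with $|h|=N$, and $\Phi\xi^h=\varphi(h)\xi^h$. The corresponding diagonal entry of $B_y^{\otimes N}$ is the coefficient of $\xi^h$ in $\prod_c(y\xi_c+(1-y)\psi_c\langle\psi,\xi\rangle)^{h_c}$. It equals

$$\sum_{u\le h}y^{N-|u|}(1-y)^{|u|}\prod_c\binom{h_c}{u_c}\cdot\frac{|u|!}{\prod_cu_c!}\prod_cp_c^{u_c}.$$

The factor after the dot is the probability that $|u|$ samples have histogram $u$. For $|u|=l$, define

$$f_l(u)=\binom{N+K-1}{l+K-1}^{-1}\sum_{|h|=N}\varphi(h)\prod_c\binom{h_c}{u_c}.$$

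The weights sum to one by Vandermonde's identity, so $f_l\in[0,1]$. They are the probabilities of completing $u$ to $h$ by a Pólya urn. Writing $b_l(y)=\Pr(\mathrm{Bin}(N+K-1,1-y)=l+K-1)$, we obtain

$$U(y)=(1-y)^{-(K-1)}\sum_{l=0}^Nb_l(y)\,\mathbb Ef_l\qquad(0\le y<1).\tag{3}$$

*Step 2: isolating the constant term.* For $E\ge1$, let $S(x)=1-\mathsf T_r(1-2x)$, where $\mathsf T_r$ is the Chebyshev polynomial of degree $r=\lceil\sqrt E\rceil$. Then $0\le S\le2$ on $[0,1]$ and $|S(-1/E)|\ge2r^2/E\ge2$. Consequently

$$F_E(x)=\frac{1-S(x)^2/S(-1/E)^2}{1+Ex}$$

is a polynomial of degree $2r-1$, with $F_E(0)=1$ and $0\le F_E(x)\le(1+Ex)^{-1}$ on $[0,1]$.

Choose an integer $q\ge2$ with $3\cdot2^{-q}\le\varepsilon/2$. Put $C_2=4q+8$, $E=T^2/(C_2^2K)\ge K$ and $\omega=E/(E+1)$. For $1\le i\le K$, let $G_i(y)=yF_{E/i}(1-y)$. Its degree is at most $4\sqrt{E/i}$. Since $\omega^{-j}\ge1+j/E$, we have

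$$0\le G_i(\omega^j)\le\frac1{1+(E/i)(\omega^{-j}-1)}\le\frac1{1+j/i}.$$

The product $P=G_1^q\prod_{i=1}^KG_i$ has degree at most $4q\sqrt E+8\sqrt{KE}\le T$. It is divisible by $y^K$ and satisfies $P(1)=1$. Write $P(y)=\sum_{r=K}^T\gamma_ry^r$. By (2),

$$\Big|\sum_r\gamma_rU(\omega^r)-\mathbb E\varphi\Big|=\sum_{j\ge1}a_jP(\omega^j)\le\sum_{j\ge1}(1+j)^{-q}\le\varepsilon/2.\tag{4}$$

*Step 3: range and truncation.* Since $|P|\le1$ on $[0,1]$, its coefficients in the basis $\mathsf T_r(2y-1)$ are at most $2$ in absolute value. The absolute monomial coefficients of $\mathsf T_r(2y-1)$ sum to $\mathsf T_r(3)\le6^r$. Thus $\sum_r|\gamma_r|\le3\cdot6^T$.

Put $x_r=1-\omega^r$. For $K\le r\le T$ we have $K/(2E)\le x_r\le T/E$. Therefore $x_r^{-(K-1)}\le(T/K)^{2K}\le e^T$, and

$$\sum_r|\gamma_r|x_r^{-(K-1)}\le3(6e)^T\le e^{3T}.$$

Let $u^{(l)}$ be the histogram of the first $l$ samples, and define

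$$g=\sum_r\gamma_rx_r^{-(K-1)}\sum_{l=0}^mb_l(\omega^r)f_l(u^{(l)}).$$

Then $|g|\le e^{3T}$. Each binomial variable in (3) at these nodes has mean at most $2NT/E\le m/8$. It exceeds $m$ with probability at most $(e/8)^m\le e^{-m}$. Omitting the terms $l>m$ therefore costs at most $e^{3T-m}\le e^{-T}\le\varepsilon/2$. Combine this with (4). ∎

**Proof of Theorem 4.1.** Let $T=\lfloor t\min\{\varepsilon/6,c_1\}\rfloor$. Then $T\le m/4$ and $8^T\le e^{3T}\le n_L^{\varepsilon/2}$. For large $t_0$, also $T=\Theta_\varepsilon(t)$ and $2e^{-T}\le\varepsilon$.

If $T\ge32C_2^2K$, Lemma A.3 permits $N-m$ up to $mT/(32C_2^2K)=\Omega_\varepsilon(\Delta)$.

Otherwise, apply Lemma A.2 with $K'=\max\{K,T\}=O_\varepsilon(K)$ types. Its condition $K'T\le c_1m^2$ follows from $Kt\le m^2$ and $T\le c_1m$. Since $t/K=O_\varepsilon(1)$, the permitted surplus is again $\Omega_\varepsilon(\Delta)$.

Finally, $\Delta\ge t\ge t_0$, so the extra sample in $N=M+1$ is absorbed into the constant. Apply Lemma A.1 with $\Gamma=n_L^{\varepsilon/2}$. ∎

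### A.4 Families of bounded densities

**Lemma A.4.** *Consider densities $1+f$ relative to a probability measure $\lambda$, with $|f|\le1/2$ and finite $L^2(\lambda)$ covering numbers $\mathcal N(u)$. For $\zeta\in(0,1)$, put $J(\zeta)=1+\int_\zeta^1\sqrt{\log\mathcal N(u)}\,du$. There is $C_3=C_3(\varepsilon)$ such that the family extrapolates from $m$ to $N$ with bias $\varepsilon$ and finite range whenever*

$$m\ge C_3\big(N\zeta^2+\sqrt N\,J(\zeta)\big).$$

*Proof.* By total boundedness, there is a finite partition on which averaging changes each density by at most $\varepsilon/(4N)$ in $L^1$. Averaging preserves the bounds on $f$ and does not increase covering numbers. At a cost $\varepsilon/4$, we may thus assume that $\mathcal Z$ is finite.

At a further cost $\varepsilon/4$, replace $N$ by a Poisson sample size with mean $N_1=O_\varepsilon(N)$. After symmetrization, $\varphi$ is a $[0,1]$-valued function of the histogram. Let $\Pi_f$ be the law of that histogram.

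Let $\xi$ be a standard Gaussian vector in $L^2(\lambda)$, and put $\Psi_f=\exp(i\sqrt{N_1}\langle\sqrt{1+f},\xi\rangle)$. Then

$$\langle\Psi_f,\Psi_{f'}\rangle_{L^2(\xi)}=e^{-N_1\|\sqrt{1+f}-\sqrt{1+f'}\|^2/2}=\big\langle\sqrt{\Pi_f},\sqrt{\Pi_{f'}}\big\rangle.$$

So a linear contraction $V$ maps every $\Psi_f$ to $\sqrt{\Pi_f}$, and $\mathbb E_f\varphi=\langle V\Psi_f,\varphi V\Psi_f\rangle$.

It suffices to find an $L^2(\xi)$-valued polynomial $Q_f$ in $f$, of degree at most $m/2$, with $\|Q_f-\Psi_f\|\le\varepsilon/8$ on the family. Indeed, $\langle VQ_f,\varphi VQ_f\rangle$ is then within $3\varepsilon/8$ of $\mathbb E_f\varphi$. It is a real polynomial of degree at most $m$ in the cell probabilities, with coefficients bounded independently of $\varphi$. Each of its monomials is the mean of a product of at most $m$ sample indicators.

Consider $\mathcal G=\{\operatorname{Im}\sqrt{1+wf}\}$, where $f$ ranges over the family and $w$ over complex numbers with $|w|\le3/2$. The function $\sqrt{1+z}$ is 1-Lipschitz on $|z|\le3/4$. Hence $\mathcal G$ lies in the unit ball and, for $u\le1$, is covered by $O(u^{-2})\mathcal N(u)$ balls of radius $2u$.

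Let $\mathcal G_0$ be a maximal subset of $\mathcal G$ with pairwise distances above $8\zeta$. Dudley's (1967) inequality bounds $\mathbb E\max_{v\in\mathcal G_0}|\langle v,\xi\rangle|$ by a constant times one plus the integral of the square root of the log covering numbers of $\mathcal G_0$. This is $O(J(\zeta))$. By Markov's inequality, the maximum is $O_\varepsilon(J(\zeta))$ on an event $\mathcal E$ of probability at least $1-(\varepsilon/16)^2$.

Write each element of $\mathcal G$ as an element of $\mathcal G_0$ plus a remainder of norm at most $8\zeta$. The Gaussian moment generating function gives

$$\sup_{|w|\le3/2}\|\mathbf 1_{\mathcal E}\Psi_{wf}\|\le e^\Lambda,\qquad\Lambda=O_\varepsilon\big(\sqrt N J(\zeta)+N\zeta^2\big).$$

The $j$-th Taylor coefficient of $w\mapsto\mathbf 1_{\mathcal E}\Psi_{wf}$ is a homogeneous polynomial of degree $j$ in $f$. By Cauchy's estimate, its norm is at most $e^\Lambda(2/3)^j$. Let $Q_f$ be the sum of these coefficients for $j\le m/2$. For large $C_3$, it is within $\varepsilon/16$ of $\mathbf 1_{\mathcal E}\Psi_f$, which is within $\varepsilon/16$ of $\Psi_f$. ∎

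**Proof of Theorem 4.3(1).** The Hölder family satisfies $\log\mathcal N(u)=O(u^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). If $\beta>d/2$, take $\zeta=N^{-1/2}$, so that Lemma A.4 needs $O(\sqrt N)$ samples. If $\beta<d/2$, take $\zeta=N^{-\beta/(2\beta+d)}$, so that it needs $O(N^{d/(2\beta+d)})$ samples. Apply Lemma A.1 with $N=M+1$. ∎

## B Lower bounds

Both constructions use vectors $a_0,a_1,\dots,a_s\in\mathbb F_2^r$ with $a_0\ne0$. A client draws $v\in\mathbb F_2^r$ uniformly. Its hidden bit is $\sigma=\langle a_0,v\rangle$, and its $i$-th *share* is $\langle a_i,v\rangle$.

### B.1 Shares that are rarely observed

**Lemma B.1.** *There is an absolute $c_0\in(0,1)$ with the following property. Suppose $2\le t\le c_0K$ and $Kt\le m^2$. There are $\mu_0,\mu_1$ on at most $K/2$ inputs with $\mathrm{TV}(P_0^m,P_1^m)\le6e^{-2t}$, such that $m+O(m\sqrt{t/K})$ inputs determine $\sigma$ with probability at least $1-6e^{-2t}$.*

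*Proof.* Put $s=\lfloor(K-2)/4\rfloor$, $S=\max\{s,8m\}$ and $u=\lceil3t\rceil$. For each $i\le s$, an input reveals the pair $(i,\langle a_i,v\rangle)$ with probability $1/S$. With the remaining probability it is a dummy symbol. There are $2s+1\le K/2$ possible inputs.

Let $W_j$ be the number of draws needed to see $j$ distinct indices. It is a sum of independent geometric variables with parameters $q_i=(s-i)/S$, for $0\le i<j$. Put $j_*=\lceil2ms/S\rceil+2u$. For small $c_0$, we have $j_*\le s/2$ and $j_*=O(m)$. Thus $1/q_i\le2S/s$ for $i<j_*$, and

$$\sum_{i<j_*}\frac{1-q_i}{q_i^2}=O(m^2/s).$$

Indeed, if $S=8m$, each of at most $s$ terms is $O(m^2/s^2)$. If $S=s$, the $i$-th term is at most $4i/s$.

The log moment generating function of a geometric variable with parameter $q$ has second derivative at most $6(1-q)/q^2$ on $[-q/4,q/4]$. Also $uS/s=O(m\sqrt{t/K})$, by the two assumptions on $t$. Chernoff's method therefore gives

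$$\Pr(|W_j-\mathbb EW_j|\ge z)\le2\cdot2^{-u}\qquad(j\le j_*),$$

where $z$ is an absolute constant times $m\sqrt{t/K}$. Decrease $c_0$ so that $z\le m$.

Let $j_0$ be least with $\mathbb EW_{j_0}\ge m+z$. Since $\mathbb EW_j\ge jS/s$, we have $j_0+2u\le j_*$. Each of the following fails with probability at most $2\cdot2^{-u}$:

- The first $m$ draws show fewer than $j_0$ indices.
- The first $M_0=\lceil m+2z+(2u+1)2S/s\rceil$ draws show at least $j_0+2u$ indices.

Note that $M_0=m+O(m\sqrt{t/K})$.

Set $r=j_0+u$ and choose all $a_i$ independently and uniformly. Fewer than $j_0$ vectors contain $a_0$ in their span with probability at most $2^{-u}$. A collection of $r+u$ vectors fails to span $\mathbb F_2^r$ with probability at most $2^{-u}$. Hence, for some fixed choice of the vectors,

$$\Pr(a_0\text{ is spanned after }m\text{ draws})+\Pr(a_0\text{ is not spanned after }M_0\text{ draws})\le6\cdot2^{-u}\le6e^{-2t}.$$

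This is less than one, so $a_0\ne0$. If $a_0$ is outside the observed span, the observed shares are independent of $\sigma$. If it is inside, they determine $\sigma$. ∎

### B.2 Shares hidden by matching moments

We first fix a code. There is an absolute $\alpha>0$ such that, for every $s$, the vectors can be chosen with two properties:

- **(C1)** If $\sum_{i\in I}a_i=a_0$ for $I\subseteq[s]$, then $|I|\ge\alpha s$.
- **(C2)** If $\langle a_0,v\rangle=1$, then at least $\alpha s$ shares of $v$ equal one.

To see this, take $r=\lfloor s/2\rfloor$ and random vectors. There are at most $2^{0.29s}$ subsets of size below $s/20$. With constant $1/20$, the two properties thus fail with total probability at most $2^{0.29s-r}+2^{r-0.71s}$, which is below one for large $s$. For the remaining values of $s$, take $r=1$ and all $a_i=1$, and decrease $\alpha$.

Let a probability space $(\mathcal X,\lambda)$ be split into $s$ cells of equal mass. Let $h_i$ be supported on cell $i$, with mean zero, $|h_i|\le1$ and $\|h_i\|_2^2\ge\kappa/s$. Fix an integer $L\ge1$ and $0<\eta\le1/(2L)$.

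Given its shares, a client draws independent variables $J_i$, where $J_i$ is $\mathrm{Bin}(L,1/2)$ conditioned to have parity $\langle a_i,v\rangle$. Its input density is $1+\sum_i\theta_ih_i$, with $\theta_i=\eta J_i$.

**Lemma B.2.** *In this construction:*

1. *If $\alpha sL>m$, then $P_0^m=P_1^m$.*
2. *If $\eta^2\le\alpha s/(e^4mL)$, then $\mathrm{TV}(P_0^m,P_1^m)\le2^se^{-\alpha sL}$.*
3. *If $M\ge12s/(\alpha\varepsilon\kappa\eta^2)$, the sample means of the $h_i$ on $M$ inputs determine $\sigma$ with error probability at most $\varepsilon$.*

*Proof.* Define

$$\bar\nu=2^{-L}\sum_{j=0}^L\binom Lj\delta_{\eta j},\qquad\nu=2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\delta_{\eta j}.$$

Given $v$, the law of $\theta_i$ is $\bar\nu+(-1)^{\langle a_i,v\rangle}\nu$. Expanding the product and averaging against $(-1)^\sigma$ gives

$$\frac{\mu_0-\mu_1}2=\sum_{I:\ \sum_{i\in I}a_i=a_0}\ \bigotimes_{i\in I}\nu\ \otimes\bigotimes_{i\notin I}\bar\nu.$$

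Condition on the cell of every input, whose law does not depend on $\theta$. Let $N_i$ be the count in cell $i$, and let $Q_{i,\theta}$ have density $1+\theta h_i$ relative to $\lambda$ conditioned on that cell. The conditional total variation distance is at most

$$\sum_I\prod_{i\in I}\epsilon_i,\qquad\epsilon_i=\Big\|\int Q_{i,\theta}^{\otimes N_i}\,\nu(d\theta)\Big\|_1\le1,\tag{5}$$

where the sum runs over the same sets $I$.

Up to sign, integration against $\nu$ is $2^{-L}$ times an $L$-th finite difference. Thus $\epsilon_i=0$ when $N_i<L$. If $\alpha sL>m$, every set $I$ contains such a cell by (C1). This proves the first claim.

Under $Q_{i,\theta}$ with $0\le\theta\le1/2$, the variable $h_i/(1+\theta h_i)$ has mean zero and second moment at most $2$. The $L$-th derivative of the product density, divided by that density, is $L!$ times the $L$-th elementary symmetric polynomial in $N_i$ independent copies of this variable. Its terms are orthogonal, so

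$$\epsilon_i\le(\eta/2)^L\,L!\sqrt{2^L\binom{N_i}L}\le(\eta^2N_iL/2)^{L/2}.$$

Fewer than $\alpha s/2$ cells have $N_i>2m/(\alpha s)$. Under the second hypothesis, every set $I$ therefore contains at least $\alpha s/2$ cells with $\epsilon_i\le e^{-2L}$. The sum (5) has at most $2^s$ terms, which proves the second claim.

Finally, the sample mean of $h_i/\|h_i\|_2^2$ is unbiased for $\theta_i$, with variance at most $3s/(2\kappa M)$. Rounding it to a multiple of $\eta$ gives the wrong share with probability at most $6s/(\kappa M\eta^2)\le\alpha\varepsilon/2$. By Markov's inequality, fewer than $\alpha s/2$ shares are wrong with probability at least $1-\varepsilon$. In that event, (C2) shows that a nearest valid vector of shares has the correct hidden bit. ∎

### B.3 From hidden bits to federations

**Proof of Theorem 4.2.** We first obtain $\mu_0,\mu_1$ on at most $K/2$ inputs with $\mathrm{TV}(P_0^m,P_1^m)\le\varepsilon/n_L$, together with a decoder $\hat\sigma$ that has error at most $\varepsilon$ on $M$ inputs.

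If $t\le c_0K$, then $t^2\le c_0m^2$, so $t=\log n_L<m$. Lemma B.1 applies and suffices for large $t_0$.

Otherwise, use Lemma B.2 with $s=\lfloor K/4\rfloor$ and uniform $\lambda$ on $[s]\times\{\pm1\}$. Let $h_i$ equal the sign on cell $i$, so $\kappa=1$. Choose

$$L=\Big\lceil\frac{s+2t}{\alpha s}\Big\rceil=O(t/K),\qquad\eta=\min\Big\{\frac1{2L},\sqrt{\frac{\alpha s}{e^4mL}}\Big\}.$$

The total variation distance is zero if $t=m$, and at most $e^{-2t}=n_L^{-2}$ otherwise. Decoding needs $O_\varepsilon(sL^2+mL)=O_\varepsilon(mt/K)$ inputs, because $t\le m$.

Form $\tau_0,\tau_1$ as in Section 3.3. Let $A_b$ pool one-hot encodings of the inputs and output the constant classifier $\hat\sigma\oplus b$. This proves item 1.

Input distributions have the same law in both populations. A labeled client has a uniform label $y$, and given $y$ its inputs have law $P^m_{y\oplus b}$. The two laws of all training information are therefore within $n_L\mathrm{TV}(P_0^m,P_1^m)$. This proves item 2.

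Now reveal, in addition, the hidden bits of all unlabeled clients. They carry no information about $b$. A prediction $\hat y$ for such a client is correct exactly when $\hat y\oplus\sigma=b$. For uniform $b$, it is wrong with probability at least $(1-\varepsilon)/2$. This proves item 3. ∎

**Proof of Theorem 4.3(2).** Split $[0,1]^d$ into $s$ equal cubes. Let the $h_i$ be spatially rescaled copies of one nonzero, smooth, mean-zero function that is bounded by one and supported inside the unit cube. Then $\kappa$ is a constant, and

$$\Big\|\sum_i\theta_ih_i\Big\|_{C^\beta}=O\big(s^{\beta/d}\max_i|\theta_i|\big).$$

Take $L=\lfloor m/(\alpha s)\rfloor+1$ and $\eta=c's^{-\beta/d}/L$, with $c'$ small. Lemma B.2 gives $P_0^m=P_1^m$, and a decoder that uses $O_\varepsilon(s^{1+2\beta/d}L^2)$ inputs. This is $O_\varepsilon(m^2)$ for $s=1$, and $O_\varepsilon(m^{1+2\beta/d})$ for $s=\lceil m^{1/d}\rceil^d$. Use the better choice.

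Let each label independently equal $\sigma\oplus b$ with probability $5/8$. The joint densities are $(1\pm1/4)(1+\sum_i\theta_ih_i)$, which belong to $\mathcal H_{\beta,d}$ for small $c'$. Since $P_0^m=P_1^m$ and $\sigma$ is fair, the training information is independent of $b$.

The hypernetwork that outputs $\hat\sigma\oplus b$ has expected risk at most $3/8+\varepsilon$. Averaged over $b$, every learner has expected risk exactly $1/2$ on an unlabeled client. ∎
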